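# Measuring Diagnostic Test Performance When No Source of Error Is Common to All Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without a gold standard, sensitivity and specificity are usually learned by assuming that some tests are conditionally independent, or that the accuracy of a reference test is known. This paper assumes neither. Given health status, $K\ge 3$ binary tests are arbitrary functions of independent sources of error, and no source affects all of them. Every pair of tests may be dependent. Suppose that both unanimous outcomes have probability bounded away from zero, and that the tests disagree with small probability $\delta$. Then prevalence and the performance of every test are identified up to $O(\delta^\kappa)$, where $\kappa\ge1$ is computed from the pattern of shared sources. The exponent cannot be improved when every two tests share a source, or when the dependence of the index test is unrestricted. If sources affect only pairs, four tests can establish that one test is both more sensitive and more specific than another, and five give $\kappa=3/2$. For three tests, sharp bounds are found in closed form when $\delta$ is sufficiently small and the six discordant outcomes have comparable probabilities. For any $K\ge3$, the best prevalence bounds based on the two rates of unanimity are derived.

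KEYWORDS: Sensitivity, specificity, partial identification, conditional dependence, composite reference standard

JEL classification codes: C14, C38, I10

## 1 Introduction

A test performance study records how often several imperfect tests agree. Its purpose is to learn how often they are right. Passing from one to the other requires an assumption, because tests can agree by making the same mistake. The traditional assumption is independence conditional on health status. It is hard to defend when tests use the same specimen or detect the same substance.

Obradović (2024) removes that assumption and obtains sharp bounds on the performance of an index test. His analysis leaves two obstacles. First, the accuracy of the reference test must be known at least approximately, although measuring it is the same problem over again. Second, he proves that a study of this design can never establish that the index test is better than the reference in both sensitivity and specificity.

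This paper addresses both obstacles by modeling the reason for dependence that he emphasizes. Tests are physiologically related through particular features, such as a swab, a molecular target or a reader. Researchers often know which tests share which features, even if they cannot quantify the resulting errors. I treat these features as independent latent sources and leave their distributions and effects unrestricted. The identifying assumption is that no single source reaches every test. There need not be any conditionally independent pair, or any test of known accuracy.

The results are as follows. Throughout, $\delta$ is the probability that the tests are not unanimous. In the first three, $\delta$ is small and both unanimous outcomes have probability bounded away from zero.

1. An explicit composite reference standard misclassifies with probability $O(\delta^\kappa)$ under every distribution consistent with the data. The identified set therefore has diameter $O(\delta^\kappa)$. The exponent is exact in the worst case if all pairs of tests are related, or if the index test is exposed to every source (Theorem 1).
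2. When the same sources operate among the ill and the healthy, some data show that a given test is outperformed in both dimensions, unless a single source reaches all of the other tests. In that case no data do (Proposition 1).
3. For three pairwise related tests whose six discordant outcomes have comparable probabilities, the sharp bounds on prevalence and on each sensitivity and specificity have a closed form (Theorem 2).
4. Without any smallness condition, the two rates of unanimity either permit useless tests or yield explicit prevalence bounds, which cannot be improved using those rates alone (Theorem 3).

The assumption is substantive. It fails if unobserved disease severity affects all tests at once. Some restriction of this kind is needed, since with a universal source of error any data are consistent with tests that carry no information.

### 1.1 Related Literature

Conditional independence gives point identification with three tests, or with two tests in two populations (Goodman 1974, Hui and Walter 1980). Egami and Shin (2026) require it only conditional on covariates. Qu, Tan and Kutner (1996) and Dendukuri, Hadgu and Wang (2009) use parametric models of dependence, the latter grouping tests by biological mechanism. Albert and Dodd (2004) show that estimates can be sensitive to the parametric form. Stanghellini and Vantaggi (2013) characterize local identification in graphical models, which retain some conditional independences.

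A second literature allows arbitrary dependence and uses outside information on accuracy. It includes Emerson et al. (2018) and Obradović (2024). Chen, Rambachan and Tamer (2026) study panels of arbitrarily dependent classifiers. They show that stochastic ordering restrictions leave prevalence unidentified, and they obtain bounds from external calibration. Composite reference standards were proposed by Alonzo and Pepe (1999). Theorem 1 supplies a guarantee for one such standard that requires no calibration.

Models with independent latent sources are studied in causal inference and physics (Fritz 2012, Evans 2018). Steudel and Ay (2015) show that strong agreement proves the existence of a common cause, and Renou et al. (2019) apply the inequality of Finner (1992) to these models. That work asks whether a distribution belongs to the model. Here a common cause is present, and the question is how well the two components of the resulting mixture are determined. To my knowledge it has not been studied.

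Several tools are borrowed. Attaining Finner's bound by linear programming duality follows Friedgut and Kahn (1998). Lemma 2 is a quantitative counterpart, in a special case, of the dimension theorem of Evans (2018). The extremal distributions in Theorem 2 are asymmetric versions of a model that da Silva, Pozas-Kerstjens and Parisio (2025) conjecture to be extremal on numerical evidence. Lemma 4 proves the extremality needed here. Theorem 3 rests on an isoperimetric theorem of Harper (1999).

Section 2 presents the identification results, and Section 3 the prevalence bounds. Section 4 covers inference, Section 5 gives an illustration, and Section 6 concludes. Appendix A contains auxiliary results and Appendix B the remaining proofs.

## 2 Identification

Let $y=1$ if a person is ill and $y=0$ otherwise. Each person receives $K\ge3$ binary tests $t=(t_k)_{k\in V}$, where $V=\{1,\dots,K\}$. Any of them may be the index test. The parameters of interest are
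$$\pi=P(y=1),\qquad \theta_{1k}=P(t_k=1\mid y=1),\qquad \theta_{0k}=P(t_k=0\mid y=0).$$

The data identify the distribution $P$ of $t$. An outcome is identified with its set $A\subseteq V$ of positive tests. Write
$$a=P(\text{all positive}),\qquad b=P(\text{all negative}),\qquad \delta=1-a-b .$$
Let $u_k$ be the probability that only test $k$ is positive, and $v_k$ the probability that only test $k$ is negative.

### 2.1 Assumptions

**Definition 1.** (Error Sources) A *source family* $H$ is a collection of nonempty subsets of $V$ whose union is $V$. The model $\mathcal N(H)$ consists of all distributions of vectors
$$t_k=f_k\big((X_e)_{e\in H,\ e\ni k}\big),\qquad k\in V,$$
where the $X_e$ are independent random elements and the $f_k$ are measurable binary functions. Two tests are *related* if some $e\in H$ contains both.

Randomness shared within a subset of $e$ can be made part of $X_e$. In particular, each test may have noise of its own.

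**Assumption 1.** (Shared Sources) For known source families $H_0$ and $H_1$, the distribution of $t$ given $y=j$ belongs to $\mathcal N(H_j)$.

**Assumption 2.** (No Universal Source) $V\notin H_0$ and $V\notin H_1$.

The functions and source distributions may differ between the ill and the healthy. If $V$ belonged to both families, $y$ could be independent of $t$ with any prevalence, whatever the data.

Let $H^*$ consist of all subsets of size $K-1$. Any $H$ with $V\notin H$ has $\mathcal N(H)\subseteq\mathcal N(H^*)$. A researcher who only wants to exclude a universal source can therefore set $H_0=H_1=H^*$.

**Example 1.** Tests 1 and 2 use the same swab, tests 2 and 3 detect the same antigen, and tests 1 and 3 are read by the same technician. This is $H^*$ for $K=3$.

Let $\mu_j(\cdot)=P(t\in\cdot\,,y=j)$, with total mass $|\mu_j|$. Let $a_j$, $b_j$ and $\delta_j$ be the masses that $\mu_j$ gives to the all-positive, all-negative and discordant outcomes.

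**Assumption 3.** (Prevalence and Labeling) $0<\pi<1$ and $a_1b_0\ge a_0b_1$.

When $H_0=H_1$, the second condition only determines which latent class is called ill.

A *decomposition* of $P$ is a pair $(\mu_0,\mu_1)$ that sums to $P$ and satisfies Assumptions 1 and 3. The sharp identified set consists of the parameter values of all decompositions.

### 2.2 Size of the Identified Set

For $A\subseteq V$, define the fractional covering number
$$\rho_H(A)=\min\Big\{\sum_{e\in H}w_e:\ w\ge0,\ \sum_{e\ni k}w_e\ge1\ \ \forall k\in A\Big\}.$$
By linear programming duality,
$$\rho_H(A)=\max\Big\{\sum_{k\in A}\beta_k:\ \beta\ge0,\ \sum_{k\in e}\beta_k\le1\ \ \forall e\in H\Big\}.\tag{1}$$

It measures how many sources are needed to explain an error by all tests in $A$. Write $\rho_j=\rho_{H_j}$. On observing $A$, either the tests in $A$ are falsely positive or the others are falsely negative. The following composite reference standard selects the explanation that needs fewer sources:
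$$\hat y(A)=\mathbf 1\{\rho_0(A)\ge\rho_1(V\setminus A)\}.$$
Its accuracy is governed by
$$\kappa=\min_{A\subseteq V}\max\{\rho_0(A),\rho_1(V\setminus A)\}\ \ge 1 .$$
Neither $\hat y$ nor $\kappa$ depends on the data.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and fix $\gamma\in(0,1/2)$.*

*(i) Let $\min(a,b)\ge\gamma$ and $\delta\le\gamma/(5K)$. Put $\varepsilon=2^K(5K\delta/\gamma)^\kappa$. Every decomposition satisfies $P(\hat y\ne y)\le\varepsilon$, and for all $j,k$,*
$$|\pi-P(\hat y=1)|\le\varepsilon,\qquad |\theta_{jk}-P(t_k=j\mid\hat y=j)|\le\varepsilon/\gamma .$$

*(ii) Suppose that every two tests are related in both $H_0$ and $H_1$. There is $c>0$ with the following property. For every sufficiently small $\bar\delta>0$, there is a $P$ with $\min(a,b)\ge\gamma$ and $\delta\le\bar\delta$ whose identified sets for $\pi$, and for each pair $(\theta_{1k},\theta_{0k})$, have diameter at least $c\bar\delta^\kappa$.*

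*(iii) Suppose instead that test 1 belongs to every source of $H_0$ and $H_1$. Then the conclusion of (ii) holds for $(\theta_{11},\theta_{01})$.*

Part (iii) is the setting closest to Obradović (2024). The index test may depend on the references in any way. The references may have any source structure without a universal source, and their accuracies are unknown.

Under the conditions of (i), all error rates are $O(\delta)$. Learning an error rate of order $\delta$ with vanishing relative error therefore requires bounds of width $o(\delta)$.

**Corollary 1.** *In the setting of Theorem 1(ii), consider the largest diameter of the identified set over all $P$ with $\min(a,b)\ge\gamma$ and $\delta\le\bar\delta$. It is $o(\bar\delta)$ if and only if there are no $e\in H_0$ and $e'\in H_1$ with $e\cup e'=V$.*

For $H_0=H_1$, this is the condition known as $Q^2$ in secure computation (Hirt and Maurer 2000).

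**Example 2.** Suppose it is known only that each source affects at most $\ell$ tests, where $2\le\ell<K$. Take all sets of size $\ell$ as sources. Then $\rho(A)=\max(1,|A|/\ell)$ for nonempty $A$, so
$$\kappa=\max\{1,\lceil K/2\rceil/\ell\}.$$
For $\ell=2$, the worst-case diameter has order $\delta$ with three or four tests, $\delta^{3/2}$ with five or six, and $\delta^2$ with seven.

**Remark 1.** Majority voting need not attain the rate. Let $K=7$, with all pairs and $\{1,2,3,4\}$ as sources. The majority can be wrong with probability of order $\delta$, whereas $\kappa=3/2$.

### 2.3 Comparing Tests

**Proposition 1.** *Suppose that $H_0=H_1$ and that the conditions of Theorem 1(i) hold. Fix a test $k$, and let $\delta'$ be the probability that the other $K-1$ tests are not unanimous.*

*(i) If a source contains $V\setminus\{k\}$, some decomposition has $\theta_{1k}=\theta_{0k}=1$.*

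*(ii) Otherwise, suppose that $\min(u_k,v_k)>(4K+1)\delta'$. Then in every decomposition, every other test has strictly higher sensitivity and strictly higher specificity than test $k$.*

The inequality in (ii) holds, for example, when test $k$ makes errors of both kinds and the others are sufficiently accurate. When the sources are all pairs, four tests are thus necessary and sufficient for a study to be able to show that an established reference is outperformed in both dimensions.

### 2.4 Sharp Bounds with Three Tests

Consider Example 1. For $z>0$ and $u,v\in[0,\infty)^3$, let $\sigma_2=u_1u_2+u_1u_3+u_2u_3$ and $\sigma_3=u_1u_2u_3$. The larger root of $z\tau^2=\sigma_2\tau+\sigma_3$ is
$$\tau^\circ(z,u)=\frac{\sigma_2+\sqrt{\sigma_2^2+4z\sigma_3}}{2z}.$$
Define
$$T(z,u,v)=\Big(z+\sum_{k}u_k+\tau^\circ(z,u)\Big)\prod_{k=1}^3\Big(1+\frac{v_k}{z+\sum_{i\ne k}u_i}\Big).\tag{2}$$

**Theorem 2.** *Let $K=3$ and $H_0=H_1=H^*$. For every $\gamma\in(0,1/6]$ there is $\delta^*>0$ such that the following holds. Suppose that $\min(a,b)\ge\gamma$, that $0<\delta\le\delta^*$, and that $u_k,v_k\ge\gamma\delta$ for all $k$. Put $T_0=T(b,u,v)$ and $T_1=T(a,v,u)$. The sharp identified sets for the individual parameters are*
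$$\pi\in[\,1-T_0,\ T_1\,],\qquad \theta_{1k}\in\Big[\frac{P(t_k=1)}{T_1},\,1\Big],\qquad \theta_{0k}\in\Big[\frac{P(t_k=0)}{T_0},\,1\Big].$$

The prevalence interval has width
$$\delta+\sqrt{u_1u_2u_3/b}+\sqrt{v_1v_2v_3/a}+O(\delta^2).$$
The first term arises because a discordant outcome can come from either health status. The other terms give the largest probabilities with which all three tests can wrongly agree.

### 2.5 Large Panels

With many tests, the error rates need not be small.

**Proposition 2.** *Suppose that every source in $H_0$ and $H_1$ contains at most $\ell$ tests. Let $P$ have a decomposition with $\pi\in[\gamma,1-\gamma]$ and $J=K^{-1}\sum_k(\theta_{1k}+\theta_{0k}-1)>0$. Suppose that*
$$\varepsilon=2\exp\{-J^2K/(18\ell)\}<\gamma/2 .$$
*Then, after possibly exchanging its two labels, any other decomposition has $\pi$ and all $\theta_{jk}$ within $4\varepsilon/\gamma$ of those of the first.*

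## 3 Bounding Prevalence

This section uses only the rates $a$ and $b$, and allows any amount of disagreement. Let $L$ be binomial with parameters $K$ and $p\in(0,1)$. For $i=1,\dots,K-1$, put
$$F_i^+(p)=\frac{\Pr(L>i)}{\Pr(L=i)},\qquad F_i^-(p)=\frac{\Pr(L<i)}{\Pr(L=i)}.$$
The first function increases from $0$ to $\infty$, and the second decreases from $\infty$ to $0$. Define the decreasing functions
$$\varphi_i=F_i^+\circ(F_i^-)^{-1},\qquad \varphi=\max_i\varphi_i .$$

**Theorem 3.** *Let $H_0=H_1=H^*$ and $a,b,\delta>0$. Put $\psi_0=\delta\varphi(b/\delta)$ and $\psi_1=\delta\varphi(a/\delta)$.*

*(i) If $a\le\psi_0$, some $P$ with rates $(a,b)$ has, for every $\pi\in(0,1)$, a decomposition in which $t$ is independent of $y$.*

*(ii) If $a>\psi_0$, then $b>\psi_1$, and every decomposition satisfies*
$$a-\psi_0\le\pi\le1-b+\psi_1,\tag{3}$$
$$\frac{1-\theta_{0k}}{\theta_{0k}}\le\frac{P(t_k=1)-a+\psi_0}{b-\psi_1},\qquad \frac{1-\theta_{1k}}{\theta_{1k}}\le\frac{P(t_k=0)-b+\psi_1}{a-\psi_0}.\tag{4}$$
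*Every value in (3) is attained by a decomposition of some $P$ with rates $(a,b)$.*

The bounds remain valid for all source families that satisfy Assumption 2. No sharpness is claimed for (4).

For $K=3$, the condition $a>\psi_0$ reads
$$ab>\frac{\delta^2}{3}+\frac{\delta^3}{27\min(a,b)}.$$
When $a=b$, it holds once the tests are unanimous for more than about 55.6% of participants.

## 4 Estimation and Inference

Suppose that $n$ participants are sampled independently from $P$. The rule $\hat y$ is fixed before data collection. The usual sample proportions computed against it consistently estimate $P(t_k=j\mid\hat y=j)$, and Theorem 1(i) bounds their asymptotic bias.

For inference, take any confidence region for the multinomial distribution $P$ with finite-sample coverage $1-\alpha$. Report the union of the identified sets, or of valid outer bounds, over that region. If the region contains $P$, the union contains the entire identified set. Coverage is therefore at least $1-\alpha$ for every $n$, uniformly over the model. Bound (3) requires only a joint region for $(a,b)$, with $[0,1]$ reported at points where its conditions fail.

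## 5 Illustration

Suppose that the data come from three conditionally independent tests with sensitivity and specificity $0.95$, at prevalence $1/2$. Then $a=b=0.42875$ and $u_k=v_k=0.02375$. The researcher knows none of the accuracies and assumes only that the sources are as in Example 1.

Theorem 3 gives $\psi_0=\psi_1=0.0256$. Hence $\pi\in[0.403,0.597]$, and every sensitivity and specificity is at least $0.806$. The construction behind Theorem 2 attains prevalences of $0.412$ and $0.588$, and a sensitivity or specificity of $0.851$. The sharp endpoints lie between the two sets of numbers.

For comparison, suppose that only two of the tests are observed, and that one is known to have accuracy $(0.95,0.95)$. Proposition 1 of Obradović (2024) bounds the sensitivity of the other by $[0.855,0.955]$. Here the third test recovers much of that lower bound without a validation study. It does not recover the upper bound, as Proposition 1(i) above explains.

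## 6 Concluding Remarks

Knowing which tests share sources of error can substitute for both conditional independence and a validated reference. The results also bear on study design. A panel should have no source common to all tests, and preferably no two sources that together cover it. They apply equally to binary labels from annotators, classifiers or linked records that satisfy the assumptions.

Three limitations remain. The constants in Theorem 1 are crude, and the proof of Theorem 2 gives no numerical value for $\delta^*$. I have not determined the sharp three-test bounds when some discordant outcomes are much rarer than others. Finally, outside cases (ii) and (iii), Theorem 1 gives only an upper bound. For instance, three mutually unrelated informative tests yield point identification.

## Appendix A: Auxiliary Results

Two published results are used.

**Finner's inequality** (Finner 1992). Let the $X_e$ be independent, and let $g_k\ge0$ be a function of $(X_e)_{e\ni k}$. If $\beta$ is feasible in (1), then
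$$E\prod_kg_k^{\beta_k}\le\prod_k(Eg_k)^{\beta_k}.$$

**Harper's theorem** (Harper 1999, Theorem 3, in the form stated by Dai and Gifford 2021, Lemma 3). Let $S\subset\{1,\dots,q\}^K$ have density in $(0,1)$. Let $S^+$ be the set of points within Hamming distance one of $S$. There are $i\in\{1,\dots,K-1\}$ and $p\in(0,1)$ such that, for $L\sim\mathrm{Bin}(K,p)$, the density of $S$ equals $\Pr(L<i)$ and the density of $S^+$ is at least $\Pr(L\le i)$.

I also use the following fact for events $D,F,G$:
$$|P(D\mid F)-P(D\mid G)|\le\frac{P(F\triangle G)}{\max\{P(F),P(G)\}}.\tag{A.1}$$
It holds because the total variation distance between the two conditional distributions is $1-P(F\cap G)/\max\{P(F),P(G)\}$.

### A.1 General source families

**Lemma 1.** *Let $Q\in\mathcal N(H)$, and let $S\subseteq V$ be contained in no source. Then*
$$\min\{Q(\text{all of }S\text{ positive}),\,Q(\text{all of }S\text{ negative})\}\le2K\,Q(S\text{ not unanimous}).$$

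*Proof.* Let $x\le1/2$ be the minimum, and $d$ the probability on the right. Each test in $S$ takes the corresponding value with probability at most $x+d$. The weights $\beta_k=1/(|S|-1)$ on $S$ are feasible, so Finner's inequality gives $x\le(x+d)^{|S|/(|S|-1)}$. Hence $x+d\ge x^{1-1/|S|}\ge2^{1/K}x$. Finally, $2^{1/K}-1\ge1/(2K)$. ∎

Let $\Delta_A$ be the point mass at outcome $A$. The next lemma shows that the mass of this one outcome can be changed while the ratios of all other masses stay exactly fixed.

**Lemma 2.** *Let $A\neq\emptyset$, and suppose that every two tests in $A$ are related in $H$. Let $c_H=2^{-K(|H|+1)}$ and $\eta\in(0,1]$. There is $Q\in\mathcal N(H)$ under which the tests outside $A$ are negative, each test is positive with probability at most $\eta$, and*
$$\frac{Q+s\Delta_A}{1+s}\in\mathcal N(H)\qquad\text{for all }0\le s\le c_H\,\eta^{\rho_H(A)}.$$

*Proof.* For each nonempty $B\subseteq A$, choose a cover $w^B$ attaining $\rho_H(B)$. Independently across $e$, give source $e$ the label $B$ with probability $2^{-K}\eta^{w_e^B}$. With the remaining probability it has no label.

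Call test $k$ *$B$-armed* if $k\in B$ and all its sources have label $B$. This has probability at most $2^{-K}\eta$. Any two tests in $A$ share a source, so all armed tests have the same label. The probability that all tests in $B$ are $B$-armed is
$$p_B=\prod_{e\cap B\ne\emptyset}2^{-K}\eta^{w_e^B}\ge2^{-K|H|}\eta^{\rho_H(B)}.$$

Independently of the labels, construct bits $(\xi_k^B)_{k\in B}$ for each $B$. Order the tests in $B$, and give each consecutive pair a fair bit through a shared source. Give the first test an additional private bit with adjustable bias. Let $\xi_k^B$ be the sum modulo two of the bits given to $k$.

Given the private bit, $\xi^B$ is uniform over the vectors with that parity. Every proper subvector is therefore uniform. By choice of the bias, the probability that all coordinates equal one is $2^{-|B|}(1+\lambda_B)$ for any desired $\lambda_B\in[-1,1]$.

Let $t_k=1$ exactly when $k$ is $B$-armed and $\xi_k^B=1$ for some $B$. For nonempty $C\subseteq A$, put $M_\lambda(C)=E\prod_{k\in C}t_k$. Since armed tests share a label,
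$$M_\lambda(C)=\sum_{C\subseteq B\subseteq A}\Pr(\text{all of }C\text{ are }B\text{-armed})\Pr(\xi_k^B=1\ \ \forall k\in C)=M_0(C)+2^{-|C|}p_C\lambda_C .$$
Each moment can thus be moved separately by any amount up to $c_H\eta^{\rho_H(C)}\ge c_H\eta^{\rho_H(A)}$.

Let $Q$ correspond to $\lambda=0$. The moments of $(Q+s\Delta_A)/(1+s)$ differ from those of $Q$ by at most $s$, so some $\lambda$ matches all of them. These moments determine a distribution on $\{0,1\}^A$. ∎

### A.2 Three tests

In this subsection $K=3$ and $\{i,j,k\}=\{1,2,3\}$. A *triangle law* is an element of $\mathcal N(H^*)$, and $X_k$ is the source that test $k$ does not see.

For a measure $Q$ on outcomes, $z$ and $\tau$ are the all-negative and all-positive masses, and $u_k,v_k$ are as in Section 2. Write $T(Q)=T(z,u,v)$. Put $N_k=z+u_i+u_j$ and $n_k=N_k+v_k=Q(t_k=0)$. With $S=z+\sum_ku_k+\tau^\circ$, definition (2) becomes
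$$T=S\prod_k\frac{n_k}{N_k}.$$
Both $S$ and $T$ are homogeneous of degree one. Since $S\ge N_k$,
$$T\ge z+\sum_ku_k+\sum_kv_k+\tau^\circ.\tag{A.2}$$
Expanding the product shows that, for $\tau\ge0$,
$$\tau^2\Big(z+\sum_ku_k+\tau\Big)\le\prod_k(u_k+\tau)\iff\tau\le\tau^\circ,\tag{A.3}$$
with equality on the left at $\tau=\tau^\circ$.

An *override* is a value of $X_k$ that forces $t_i=t_j=1$.

**Lemma 3.**

*(a) Take a triangle law with $z>0$. Independently replace each $X_k$ by an override with probability $h_k<1$. This leaves $T$ unchanged.*

*(b) Let $z>0$, $u_k>0$ and $v_k\ge0$. The measure with these seven masses and total mass $T(z,u,v)$ is proportional to a triangle law.*

*(c) Let $\epsilon\to0$, with $z\asymp1$, $u_k\asymp\epsilon$ and $v_k=O(\zeta)$, where $\epsilon\le\zeta=o(\sqrt\epsilon)$. Uniformly,*
$$\partial_zT=1+O(\zeta),\qquad \partial_{v_k}T=T/n_k=1+O(\zeta),\qquad \partial_{u_k}T-1\asymp\sqrt\epsilon .$$

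Here $f\asymp g$ means that $f/g$ lies between two positive constants.

*Proof.* (a) Let $\omega=\prod_k(1-h_k)$. An override makes two tests positive. Hence $z$ and $u$, and with them $S$ and $N_k$, are multiplied by $\omega$. The probability $n_k$ is multiplied by $(1-h_i)(1-h_j)$. Thus $T$ is multiplied by $\omega\cdot\omega^2/\omega^3=1$.

(b) Let $X_k$ be Bernoulli with mean $\tau^\circ/(\tau^\circ+u_k)$, and let $t_k=X_iX_j$. By the equality case of (A.3), all tests are positive with probability $\tau^\circ/S$, and only test $k$ is positive with probability $u_k/S$. Exactly two positives cannot occur, so all tests are negative with probability $z/S$.

Now add overrides with $h_k=v_k/n_k$, so that $\omega=S/T$. By the calculation in (a), the seven masses become $(z,u,v)/T$.

(c) We have $\tau^\circ\asymp\epsilon^{3/2}$ and $D=2z\tau^\circ-\sigma_2=\sqrt{\sigma_2^2+4z\sigma_3}\asymp\epsilon^{3/2}$. Implicit differentiation gives
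$$\partial_z\tau^\circ=-\frac{(\tau^\circ)^2}{D}=O(\epsilon^{3/2}),\qquad \partial_{u_k}\tau^\circ=\frac{(u_i+u_j)\tau^\circ+u_iu_j}{D}\asymp\sqrt\epsilon .$$
The product in (2) is $1+O(\zeta)$, and its derivatives in $z$ and $u$ are $O(\zeta)$. The product rule gives the claims. ∎

The next lemma shows that the construction in Lemma 3(b) is extremal.

**Lemma 4.** *Let $Q$ be a triangle law with $u_k,v_k,\tau\le\epsilon$ for all $k$.*

*(a) As $\epsilon\to0$, $\tau^2\le u_1u_2u_3+O(\epsilon^{25/8})$ uniformly in $Q$.*

*(b) Fix $\Lambda\ge1$. If $u_k\ge\epsilon/\Lambda$ for all $k$, and $\epsilon$ is small enough given $\Lambda$, then $T(Q)\ge1$.*

*Proof.* Let $m_k=Q(t_k=1)\le4\epsilon$ and $g_k(x)=Q(t_i=t_j=1\mid X_k=x)$. Given $X_k$, tests $i$ and $j$ are independent. The Cauchy–Schwarz inequality therefore gives
$$E\sqrt{g_k(X_k)}\le\sqrt{m_im_j}.\tag{A.4}$$

Put $\eta=\epsilon^{1/8}$, and call a value $x$ of $X_k$ *heavy* if $g_k(x)>\eta^2$. By (A.4), heavy values have probability $h_k\le4\epsilon^{7/8}$. Hence $\omega=\prod_k(1-h_k)=1-O(\epsilon^{7/8})$.

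Let $\tilde Q$ be the distribution conditional on no source being heavy, and mark its quantities with tildes. It is a triangle law. For small $\epsilon$,
$$\tilde u_k\le u_k/\omega,\qquad \tilde m_k\le5\epsilon,\qquad \tilde g_k\le4\eta^2 .$$

*Part (a).* By (A.4) for $\tilde Q$,
$$\tilde v_k+\tilde\tau=\tilde E\tilde g_k\le2\eta\,\tilde E\sqrt{\tilde g_k}\le10\epsilon^{9/8}.$$
Thus $\tilde m_k=\tilde u_k+O(\epsilon^{9/8})$. Finner's inequality gives $\tilde\tau^2\le\tilde m_1\tilde m_2\tilde m_3$. Since $t_k$ is independent of $X_k$,
$$\tau\le\tilde\tau+\sum_kh_km_k=\tilde\tau+O(\epsilon^{15/8}).$$
Combining these,
$$\tau^2\le\tilde u_1\tilde u_2\tilde u_3+O(\epsilon^{25/8}).\tag{A.5}$$
Part (a) follows from $\tilde u_k\le u_k/\omega$.

*Part (b).* Suppose that $T(Q)<1$. By (A.2), $\tau>\tau^\circ\ge\sqrt{u_1u_2u_3}$. Then (A.5) gives $\prod_k\tilde u_k\ge(1-o(1))\prod_ku_k$. As $\tilde u_k\le(1+o(1))u_k$, it follows that $\tilde u_k\asymp\epsilon$ for every $k$. The two claims below give $T(Q)\ge T(\tilde Q)\ge1$, a contradiction.

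**Claim 1.** $T(Q)\ge T(\tilde Q)$.

Turn the heavy values into overrides, one source at a time, and call the resulting law $Q'$. Lemma 3(a) gives $T(Q')=T(\tilde Q)$.

On the segment between $Q$ and $Q'$, Lemma 3(c) applies with $\zeta=\epsilon^{7/8}$. By the mean value theorem,
$$T(Q)-T(Q')=E_Q\,c(t)-E_{Q'}\,c(t),$$
where the cost $c$ is the gradient of $T$ at a point of the segment, extended by $c(1,1,1)=0$. Outcomes with zero or two positives cost $1+O(\epsilon^{7/8})$. Outcomes with one positive cost $1$ plus a positive amount of order $\sqrt\epsilon$.

Overriding a heavy value $x$ of $X_k$ changes $(t_i,t_j)$ to $(1,1)$ and leaves $t_k$ unchanged. For positive constants $c_1$ and $c_2$, and either value of $t_k$:

- the cost falls by at least $c_1\sqrt\epsilon$ if $t_i\ne t_j$;
- the cost rises by at most $c_2\epsilon^{7/8}$ if $t_i=t_j=0$.

Given $X_k=x$, the two tests are independent, with success probabilities $p,p'$ satisfying $pp'>\eta^2$. This remains true after earlier overrides, which only raise $p$ and $p'$. Therefore
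$$\Pr(t_i\ne t_j\mid x)\ge2\sqrt{pp'(1-p)(1-p')}\ge2\eta\Pr(t_i=t_j=0\mid x).$$
Since $\eta\sqrt\epsilon=\epsilon^{5/8}$ dominates $\epsilon^{7/8}$, no step raises the expected cost. This proves the claim.

**Claim 2.** $T(\tilde Q)\ge1$.

Choose $k$ with the largest $\tilde v_k$. Put $R=2\eta/\sqrt{\tilde m_k}$ and $\chi=1/(1+R)\asymp\epsilon^{3/8}$. Then $\tilde g_k\le R^2\tilde m_k$.

Let $f(x)$ be the probability under $\tilde Q$ that all tests are positive given $X_k=x$. Then $f\le\min(\tilde m_k,\tilde g_k)$, and consequently
$$(1-\chi)f+\chi\tilde g_k\le\sqrt{\tilde m_k\tilde g_k}.$$
This is immediate where $\tilde g_k\le\tilde m_k$. Elsewhere $\tilde g_k=r^2\tilde m_k$ with $1<r\le R$, and it follows from $\chi(r^2-1)\le r-1$.

Taking expectations and using (A.4),
$$\tilde\tau+\chi\tilde v_k\le\sqrt{\tilde m_1\tilde m_2\tilde m_3}\le\sqrt{\prod_l(\tilde u_l+\tilde\tau)}+O(\sqrt\epsilon)\,\tilde v_k .$$
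The second inequality uses $\tilde m_l\le\tilde u_l+\tilde\tau+2\tilde v_k$, together with $\tilde u_l+\tilde\tau\asymp\epsilon$ and $\tilde v_k=O(\epsilon)$.

Since $\chi$ dominates $\sqrt\epsilon$, we get $\tilde\tau^2\le\prod_l(\tilde u_l+\tilde\tau)$. As $\tilde z+\sum_l\tilde u_l+\tilde\tau\le1$, (A.3) yields $\tilde\tau\le\tau^\circ(\tilde z,\tilde u)$. Now (A.2) gives $T(\tilde Q)\ge1$. ∎

**Remark 2.** The lower bound on $u_k$ in (b) cannot be dropped. Let the sources be Bernoulli with means $1/2$, $h$ and $h$. Take $t_1=\max(X_2,X_3)$, $t_2=X_1X_3$ and $t_3=X_1X_2$. Then $u_2=u_3=0$ and $T=1-h^2/4+O(h^3)$.

### A.3 Rates of unanimity

**Lemma 5.** *Let $a,b,\delta\ge0$ sum to one. They are the all-positive, all-negative and discordant probabilities of some $Q\in\mathcal N(H^*)$ if and only if either $ab=0$, or $ab>0$, $\delta>0$ and $a/\delta\le\varphi(b/\delta)$. Moreover, for $x,x'>0$, $x\le\varphi(x')$ if and only if $x'\le\varphi(x)$.*

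*Proof.* Replacing $(i,p)$ by $(K-i,1-p)$ exchanges $F^+$ and $F^-$. Hence $\varphi_{K-i}=\varphi_i^{-1}$, which gives the last statement. Index the sources so that test $k$ does not see $X_k$.

*Necessity.* Let $ab>0$, and first let the sources be uniform on $\{1,\dots,q\}$. Two source vectors that differ only in coordinate $k$ give the same $t_k$. No all-positive vector is therefore adjacent to an all-negative one. Harper's theorem, applied to the all-negative vectors, gives $i$ and $p$ with
$$b=\Pr(L<i),\qquad a\le\Pr(L>i).\tag{A.6}$$

Any law in $\mathcal N(H^*)$ is a limit of such laws. To see this, approximate each $f_k$ by a function of finite partitions of its sources, and then approximate the cell probabilities by multiples of $1/q$. Passing to a subsequence preserves (A.6). The limiting $p$ lies in $(0,1)$ because $ab>0$.

By (A.6), $\delta\ge\Pr(L=i)>0$. Thus $b/\delta\le F_i^-(p)$, and $a/\delta\le F_i^+(p)\le\varphi_i(b/\delta)$.

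*Sufficiency.* Since $K\ge3$, tests 1 and 2 share a source. Using a common independent coin to report $(1,0)$, they can multiply both unanimity probabilities by any factor in $[0,1]$. Starting from constant tests, this covers the case $ab=0$.

Otherwise choose $i$ with $a/\delta\le\varphi_i(b/\delta)$, and choose $p$ with $F_i^+(p)/F_i^-(p)=a/b$. Then $F_i^-(p)\ge b/\delta$. If not, we would have $F_i^+(p)>a/\delta$, and the ratio would exceed $a/b$.

Let the sources be Bernoulli with mean $p$, and let a test be positive when at least $i$ of its $K-1$ sources equal one. The three probabilities are $\Pr(L>i)$, $\Pr(L<i)$ and $\Pr(L=i)$. The first two have ratio $a/b$ and sum to at least $a+b$. The coin reduces them to $(a,b)$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

**Claim 3.** *Under the conditions of (i), every decomposition has $a_0,b_1\le2K\delta$ and $a_1,b_0>\gamma/2$.*

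Lemma 1 gives $\min(a_j,b_j)\le2K\delta_j$ for each $j$. Because $a>2K\delta$, the inequality $a_j\le2K\delta_j$ cannot hold for both $j$. The same is true of $b_j$. Hence, for some $i$,
$$a_i\le2K\delta_i\quad\text{and}\quad b_{1-i}\le2K\delta_{1-i}.$$
Both are below $\gamma/2$, so $a_{1-i}$ and $b_i$ exceed $\gamma/2$. Assumption 3 forces $i=0$, which proves the claim.

*Part (i).* By Claim 3, every false positive and false negative rate is at most
$$\frac{(2K+1)\delta}{\gamma/2}\le\bar\eta:=\frac{5K\delta}{\gamma}\le1 .$$
Apply Finner's inequality to the error indicators, with optimal weights from (1). For every outcome $A$,
$$\mu_0(A)\le\bar\eta^{\rho_0(A)},\qquad \mu_1(A)\le\bar\eta^{\rho_1(V\setminus A)} .$$
The status that $\hat y$ rejects has the larger exponent, which is at least $\kappa$. Summing over the $2^K$ outcomes gives $P(\hat y\ne y)\le\varepsilon$, and hence the bound on $\pi$.

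The rule $\hat y$ follows unanimous results, so $P(\hat y=j)\ge\gamma$. The bound on $\theta_{jk}$ follows from (A.1).

*Part (ii).* Choose $A$ attaining $\kappa$. It can be taken nonempty and proper, since replacing $\emptyset$ by $\{1\}$, or $V$ by $V\setminus\{1\}$, does not raise the maximum.

Let $\eta=\bar\delta/K$ and $s=\min(c_{H_0},c_{H_1})\eta^\kappa$. Take $Q_0$ from Lemma 2 for $(H_0,A)$. Take $Q_1$ from Lemma 2 for $(H_1,V\setminus A)$, with positive and negative results exchanged. In both cases the adjustable outcome is $A$. Define
$$P=\frac{Q_0+Q_1+s\Delta_A}{2+s}.$$
Then $\delta\le(K\eta+s)/2\le\bar\delta$. Also $a,b\ge(1-K\eta)/(2+s)\ge\gamma$ for small $\bar\delta$.

By Lemma 2, the mass $s\Delta_A$ can be assigned to either status. Both assignments have $a_0=0$, so both are decompositions. Their prevalences differ by $s/(2+s)$. For $k\in A$, their specificities differ by at least $(1-\eta)s/(1+s)$. For $k\notin A$, the same holds for their sensitivities.

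*Part (iii).* Let $A$ attain $\kappa$, and put $A'=A\setminus\{1\}$, $\eta=\bar\delta/K$ and $\pi=1/2$.

Among the healthy, switch source $e$ on with probability $\eta^{w_e}$, where $w$ is an optimal cover of $A'$. A test in $A'$ is positive when all its sources are on. The remaining tests other than test 1 are negative. Each test errs with probability at most $\eta$. Tests $2,\dots,K$ show the pattern $A'$ with probability at least $\eta^{\rho_0(A')}\ge\eta^\kappa$.

Among the ill, use the mirror construction on $V\setminus(A\cup\{1\})$. It produces the same pattern with probability at least $\eta^\kappa$.

Test 1 sees every source. Using its own noise, it can recognize, under status $j$, an event $D_j$ of conditional probability $\eta^\kappa$ on which this pattern occurs.

In one decomposition set $t_1=y$. In the other, set $t_1=1-y$ on $D_y$ and $t_1=y$ elsewhere. The two have the same $P$, with $\delta\le\bar\delta$. For small $\bar\delta$, both satisfy Assumption 3 and $\min(a,b)\ge\gamma$. The performance of test 1 is $(1,1)$ in the first and $(1-\eta^\kappa,1-\eta^\kappa)$ in the second. ∎

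### Proof of Corollary 1

A set contained in a source has $\rho\le1$. Any other set $A$ has $\rho(A)\ge|A|/(|A|-1)>1$, by the weights used in Lemma 1. Thus $\kappa=1$ exactly when a source of $H_0$ and a source of $H_1$ cover $V$. Apply parts (i) and (ii) of Theorem 1. ∎

### Proof of Proposition 1

(i) Set $y=t_k$. Given $y$, test $k$ is constant, and one source can generate any distribution of the other tests. Assumption 3 holds because $a,b>0$ and $a_0=0$.

(ii) Let $S=V\setminus\{k\}$. By Claim 3,
$$\mu_0(\text{all of }S\text{ negative})>\gamma/2>2K\delta'.$$
Lemma 1 therefore gives $\mu_0(\text{all of }S\text{ positive})\le2K\delta'$. Symmetrically, $\mu_1(\text{all of }S\text{ negative})\le2K\delta'$. For $i\ne k$,
$$\mu_0(t_i=1)\le(2K+1)\delta'<u_k-2K\delta'\le\mu_0(t_k=1).$$
Hence $\theta_{0i}>\theta_{0k}$. The argument for sensitivity is symmetric. ∎

### Proof of Theorem 2

All implied constants depend only on $\gamma$, and $\delta$ is taken sufficiently small.

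**Claim 4.** *Every decomposition satisfies $\theta_{01}\ge P(t_1=0)/T_0$.*

Let $\mu_0$ have masses $(z',u',v',\tau')$ and total mass $M$. Then $u'\le u$ and $v'\le v$. By Claim 3, $\tau'\le6\delta$, and $z'=b-b_1$ with $b_1\le6\delta$. In particular $M=b+O(\delta)=T_0+O(\delta)$. Lemma 4 applies to $\mu_0/M$ with $\epsilon=12\delta/\gamma$.

Put
$$\tau^*=T_0-b-\delta=\sqrt{u_1u_2u_3/b}+O(\delta^2)\asymp\delta^{3/2}.$$
The claim is equivalent to
$$\frac{u_1'+v_2'+v_3'+\tau'}{M}\le\frac{u_1+v_2+v_3+\tau^*}{T_0}.\tag{B.1}$$

*Case 1: $u_k'\le u_k/2$ for some $k$.* Lemma 4(a) gives $\tau'^2\le u_1u_2u_3/(2M)+o(\delta^3)$. Hence $\tau'\le\frac34\tau^*$. The left numerator in (B.1) is then smaller than the right one by at least $\tau^*/4$. Replacing $M$ by $T_0$ changes the left side by only $O(\delta^2)$, so (B.1) holds.

*Case 2: $u_k'>u_k/2$ for all $k$.* Lemma 4(b) and homogeneity give $M\le T(z',u',v')$. Define
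$$G(z,u,v)=\frac{z+u_2+u_3+v_1}{T(z,u,v)}.$$
Then $\theta_{01}\ge G(z',u',v')$. It remains to show that $G(z',u',v')\ge G(b,u,v)$.

Let
$$r=\sum_k(u_k-u_k')+(v_2-v_2')+(v_3-v_3').$$
We have $\mu_1(t_1=0)\le7\delta$, while $\mu_1(t_2=0)$ and $\mu_1(t_3=0)$ are at most $b_1+r$. Finner's inequality for $\mu_1/\pi$ gives $\pi b_1^2\le7\delta(b_1+r)^2$. Since $\pi>\gamma/2$, it follows that $b_1\le r$.

On the segment between $(b,u,v)$ and $(z',u',v')$, Lemma 3(c) applies with $\epsilon=\zeta=\delta$. For each coordinate $x$,
$$T\,\partial_x\log G=\mathbf 1\{x\in\{z,u_2,u_3,v_1\}\}\,\partial_{v_1}T-\partial_xT .$$
This is zero for $v_1$ and $O(\delta)$ for $z$. For the other five coordinates it is at most $-c\sqrt\delta$, with $c>0$. Therefore, for some $c'>0$,
$$\log G(z',u',v')-\log G(b,u,v)\ge c'\sqrt\delta\,r-O(\delta)\,b_1\ge0 .$$
This proves the claim.

By symmetry, Claim 4 gives all six lower bounds on performance. It also gives $1-\pi=\mu_0(t_1=0)/\theta_{01}\le T_0$, and symmetrically $\pi\le T_1$.

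**Claim 5.** *Every value in each interval is attained.*

Let $\Phi(z,u,v)=T(z,u,v)-z-\sum_k(u_k+v_k)$. For $\lambda\in[0,1]$, consider the equations
$$x=\Phi(b-x',\lambda u,\lambda v),\qquad x'=\Phi\big(a-x,(1-\lambda)v,(1-\lambda)u\big)$$
on $[0,\delta]^2$. The right sides are nonnegative and $O(\delta^{3/2})$. Since $z\tau^\circ\ge\sigma_2$, we have $|\partial_z\tau^\circ|\le\tau^\circ/z$. Hence $|\partial_z\Phi|=O(\delta)$ uniformly in $\lambda$. The contraction theorem gives a unique solution, which is continuous in $\lambda$.

Let $\mu_0$ have masses $(b-x',\lambda u,\lambda v,x)$, and let $\mu_1=P-\mu_0$. Each is a point mass or, by Lemma 3(b) and its mirror image, proportional to a triangle law. Assumption 3 holds because $x,x'\le\delta$.

At $\lambda=1$, this decomposition has $\pi=1-T_0$, $\theta_{0k}=P(t_k=0)/T_0$ and $\theta_{1k}=1$. At $\lambda=0$, it attains the opposite endpoint of each interval. Continuity gives all intermediate values. ∎

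### Proof of Proposition 2

Let $\bar t=K^{-1}\sum_kt_k$. For any normalized component of a decomposition, Finner's inequality with $\beta_k=1/\ell$ and Hoeffding's lemma give
$$E\exp\{\lambda K(\bar t-E\bar t)\}\le\exp(K\ell\lambda^2/8)\qquad\text{for all real }\lambda.$$
Hence $|\bar t-E\bar t|\ge J/6$ has probability at most $\varepsilon$. This is the tail bound of Gavinsky et al. (2015).

Let $m_0$ and $m_1=m_0+J$ be the component means of $\bar t$ in the given decomposition, and $m_0',m_1'$ those in another. Surround each by an open interval of radius $J/6$.

The interval around $m_j$ has $P$-probability at least $\gamma(1-\varepsilon)>\varepsilon$, so it meets a primed interval. Each $m_j$ is thus at distance less than $J/3$ from a primed mean, and these two primed means are distinct. After relabeling, the interval around $m_j'$ lies on the same side of $(m_0+m_1)/2$ as $m_j$.

The rule $\mathbf 1\{\bar t>(m_0+m_1)/2\}$ therefore errs with probability at most $\varepsilon$ in both decompositions. It takes each value with probability at least $\gamma/2$. Applying (A.1) to each decomposition gives the result. ∎

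### Proof of Theorem 3

(i) By Lemma 5, some $P\in\mathcal N(H^*)$ has these rates. Take $\mu_1=\pi P$ and $\mu_0=(1-\pi)P$.

(ii) The last statement of Lemma 5 gives $b>\psi_1$. Fix a decomposition and let $\lambda_j=\delta_j/\delta$. Lemma 5 and the monotonicity of $\varphi$ give two implications, which also hold when $\delta_j=0$:
$$b_j>0\ \text{ and }\ b_j\ge\lambda_jb\ \Longrightarrow\ a_j\le\lambda_j\psi_0,$$
$$a_j>0\ \text{ and }\ a_j\ge\lambda_ja\ \Longrightarrow\ b_j\le\lambda_j\psi_1.$$

Since $b_0+b_1=b>0$, some $i$ has $b_i>0$ and $b_i\ge\lambda_ib$. Then $a_i\le\lambda_i\psi_0$. As $\psi_0<a$, it follows that $a_{1-i}>0$ and $a_{1-i}\ge\lambda_{1-i}a$. Hence $b_{1-i}\le\lambda_{1-i}\psi_1$.

The product $a_{1-i}b_i$ is positive and at least $\lambda_0\lambda_1ab$, whereas $a_ib_{1-i}\le\lambda_0\lambda_1\psi_0\psi_1$. The first product is thus strictly larger, and Assumption 3 forces $i=0$.

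We conclude that $a_0\le\psi_0$ and $b_1\le\psi_1$. Now (3) follows from $a_1\le\pi\le1-b_0$. The first bound in (4) follows from
$$\mu_0(t_k=1)\le P(t_k=1)-a+a_0,\qquad \mu_0(t_k=0)\ge b-b_1 .$$
The second is symmetric.

For attainment, it suffices by Lemma 5 to specify feasible masses $(a_j,b_j,\delta_j)$, and then let $P=\mu_0+\mu_1$.

- Taking $a_0=b_1=0$ and any $\delta_1\in[0,\delta]$ gives every $\pi\in[a,1-b]$.
- Taking $b_0=b$, $\delta_0=\delta$ and any $a_0\in[0,\psi_0]$ gives every $\pi\in[a-\psi_0,a]$.
- The mirror choice gives every $\pi\in[1-b,1-b+\psi_1]$.

Assumption 3 holds in each case because $a_0b_1=0$ and both components have positive mass. ∎
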